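# The priors behind neutral data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neutral-data comparison tests a hypothesis by specifying, at each sample size, imaginary data that favor neither side. This article asks when such a schedule can come from a single prior. Two answers are given, neither of them asymptotic.

The first concerns a point null for a Gaussian mean, with known variance and in any dimension. Every prior produces a schedule with a certain concavity property. Conversely, every schedule that has this property and is almost surely consistent under the null admits a proper prior whose posterior odds at the neutral data lie between 1 and 2, at every sample size in the schedule. The constant 2 is optimal in each dimension.

The second concerns one-sided tests in any regular one-parameter natural exponential family. A schedule given by a Bernstein function, with limiting slope below the top of the sample space, is exactly neutral under some prior if and only if it is almost surely consistent under the null. That prior is unique, and is obtained from the time at which the cumulant function overtakes a subordinator. Exact one-sided priors follow for logarithmic, iterated-logarithmic and power-law penalties.

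**Keywords:** Bayesian hypothesis testing; Bayes factors; neutral data; non-local priors; method of mixtures; Bernstein functions.

## 1 Introduction

Suppose a null hypothesis $H_0$ is to be tested against $H_1$, and only a vague prior is at hand. The Bayes factor $BF_0$ then mostly reflects the vagueness. Spitzner (2011) proposes to divide it by its value at *neutral data*, which are imaginary data, in the sense of Good (1950), judged to support neither hypothesis. For a $\nu$-dimensional Gaussian mean with standardized sample mean $Z_n$, the resulting *neutral-data comparison* satisfies

$$-2\log NDC_{n,0}=w_n\{\|Z_n\|^2-\|\tilde Z_n\|^2\},\qquad w_n>0. \tag{1}$$

Its verdict is fixed by the *schedule* $n\mapsto\|\tilde Z_n\|^2$. Spitzner's default schedule is $\nu\log n$, and his procedure for ultra-high dimensions uses one of the form $\nu+kn^\alpha$.

Spitzner's first interpretation of (1) supposes an "authentic" prior under which these data really are neutral. At one sample size the supposition is harmless, since the prior odds can be adjusted. But a prior that expresses knowledge does not change with $n$, so one measure must satisfy infinitely many equations. Which schedules admit such a prior, and what is it? The same question applies to any penalized-likelihood test, since its penalty is a schedule.

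This article answers the question in the Gaussian setting up to a factor of two in the odds. For one-sided tests in general exponential families, it answers the question exactly within the class of Bernstein schedules.

### 1.1 Related literature

Most existing results start from the prior and approximate the schedule. Examples are Schwarz (1978), Johnson and Rossell (2010), Theorems 1 and 2 of Spitzner (2011), and Datta et al. (2026). Matching $\|\tilde Z_n\|^2$ to first order leaves an unbounded factor in the odds. George and Foster (2000) calibrate a prior to a linear penalty exactly, but the prior changes when the penalty does.

In sequential analysis, the exact passage from prior to schedule is the method of mixtures of Robbins and Siegmund (1970). After time inversion it is the method of images (Daniels, 1982; Lerche, 1986), whose inverse problem is the closest precedent for the present question. For one-dimensional Brownian motion, Lo, Roberts, and Daniels (2002) treat that problem numerically. Christensen, Hallmann, and Klein (2024) give an algorithm, and sufficient conditions for existence based on duality. Howard et al. (2021) bound the probability of crossing a prescribed concave boundary over a finite horizon. Sasai, Miyabe, and Takemura (2019) use mixtures to prove the integral test for upper functions, which is a one-sided asymptotic comparison.

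The results below give a two-sided comparison with an optimal constant in every dimension. They also give an explicit positive solution for an infinite-dimensional cone of schedules, in every regular one-parameter family.

Several devices are borrowed. The factor two comes from the argument behind the weak maximum principle of potential theory (see Landkof, 1972). Wald-type identities at a crossing without overshoot appear in epidemic theory (Ball, 1986; Picard and Lefèvre, 1996). The uniqueness proof uses Phragmén's inversion formula and Kac's formula for occupation times. Lemma 1 uses a known Turán-type property of Bessel functions (see Baricz, 2010).

### 1.2 Objectives and outline

Section 2 sets up the problem. Section 3 treats Gaussian hypotheses in arbitrary dimension. Section 4 constructs exact priors for one-sided tests, and Section 5 applies them to model choice and sequential monitoring. Section 6 concludes. The theorems and Corollary 1 are proved in the appendix.

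## 2 Schedules and priors

Observations $\xi_1,\xi_2,\ldots$ are independent, with density $\exp\{\theta^T\xi-\psi(\theta)\}$ relative to a mean-zero law $P_0$. Write $S_n=\xi_1+\cdots+\xi_n$. The null hypothesis is $H_0:\theta=0$.

A *prior measure* is a positive measure $F$ on $H_1$, representing the prior odds of $H_1$ times the conditional prior. It is *proper* if it is finite. The posterior odds of $H_1$ at $S_n=s$ are

$$B(s,n)=\int \exp\{\theta^Ts-n\psi(\theta)\}\,F(d\theta). \tag{2}$$

If $F$ has mass one, then $B=1/BF_0$. Formula (2) is also used at non-integer $n$, and at values of $s$ outside a discrete sample space.

Two models are considered.

*The spherical model* has $\xi_i\sim N(\theta,I_\nu)$ and $H_1:\theta\ne0$. Put $T_n=\|S_n\|$. Since whole spheres are declared neutral, averaging over rotations shows that nothing is lost by taking $F$ to be spherical. It is then identified with a measure on the radius, and $B$ with a function of $\|s\|$ and $n$.

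*The one-sided model* has real, nondegenerate $\xi_i$, and an open natural parameter space with right endpoint $\theta^*\le\infty$. The alternative is $H_1:0<\theta<\theta^*$. Put $T_n=S_n$.

A *schedule* is a sequence $(b_n)_{n\ge n_0}$ of proposed neutral values of $T_n$. In (1), $b_n=\sqrt n\,\|\tilde Z_n\|$. Write

$$\tilde B_n=B(b_n,n),\qquad B_n=B(T_n,n).$$

Thus $b_n$ is *neutral under $F$* if $\tilde B_n=1$. When $n_0=0$, it is understood that $b_0=0$, so that $\tilde B_0$ is the mass of $F$.

The schedule is *null-consistent* if, $P_0$-almost surely, $T_n\le b_n$ for all large $n$.

One standard fact is used repeatedly:

$$B_n\to0\quad P_0\text{-almost surely, for every proper }F. \tag{3}$$

Indeed, $B_n$ is the density process of a mixture that is singular to the null, by the strong law of large numbers.

## 3 Gaussian hypotheses in any dimension

### 3.1 Implied effect sizes

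In the spherical model, let $\Omega(z)=Ee^{zU_1}$, where $U$ is uniform on the unit sphere of $\mathbb R^\nu$. The uniform prior on the sphere of radius $\theta$ has odds

$$L_\theta(r,t)=\Omega(\theta r)\,e^{-t\theta^2/2}.$$

Abbreviate $L_{\theta,n}=L_\theta(b_n,n)$. As shown in the appendix, the equation

$$L_{\theta,n+1}=L_{\theta,n} \tag{4}$$

has a positive root if and only if $b_{n+1}^2-b_n^2>\nu$, and the root is then unique. Call it the *implied effect size*, $\theta_n$. It is the one size of effect for which two consecutive neutral data sets carry equal evidence.

**Definition 1.** *A schedule is* $\nu$-concave *if $\theta_n$ exists for every $n\ge n_0$ and is nonincreasing in $n$.*

The name comes from the one-sided Gaussian model, where the analogous quantity is $2(b_{n+1}-b_n)$.

**Theorem 1.** *Consider the spherical model, with any $\nu\ge1$.*

*(i) If every $b_n$, $n\ge n_0$, is neutral under one prior measure, proper or not, then the schedule is $\nu$-concave.*

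*(ii) A $\nu$-concave schedule is null-consistent if and only if there is a proper prior measure for which*

$$1\le\tilde B_n\le2\qquad\text{for every }n\ge n_0. \tag{5}$$

*The measure can be chosen with bounded support and with $\tilde B_{n_0}=1$. In particular, if $n_0=0$, it can be chosen to have mass one.*

*(iii) For every $C<2$ there is a null-consistent, $\nu$-concave schedule for which no prior measure satisfies $1\le\tilde B_n\le C$ for all $n$.*

Statement (i) is a check on elicitation. If three consecutive neutral values imply an increasing effect size, then no prior agrees with them. Statement (ii) says that, apart from consistency, this is the only check needed, provided a factor of two is tolerated.

To interpret the tolerance, divide the measure in (5) by $\sqrt2$. The posterior probability of $H_0$ at the neutral data then lies between $0.41$ and $0.59$, whatever the dimension and sample size. At each $n$, the verdict of (1) is a Bayes decision for this fixed prior, with a loss ratio between $1/\sqrt2$ and $\sqrt2$. Its prior probability of error is therefore at most $\sqrt2$ times the minimum.

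### 3.2 Standard schedules

The following criterion avoids solving (4).

**Corollary 1.** *Let $b_n^2=q(n)$, where $q$ is continuous on $[n_0,\infty)$, and positive and differentiable on $(n_0,\infty)$. If $(q'-\nu)/\sqrt q$ is positive and nonincreasing there, then the schedule is $\nu$-concave.*

Consider $\|\tilde Z_n\|^2=\nu+kn^\alpha$, with $k>0$ and $0<\alpha<1$. The criterion asks that $\nu t^{1-2\alpha}+kt^{1-\alpha}$ be nondecreasing. It holds with $n_0=0$ if $\alpha\le1/2$. Otherwise it holds as soon as $k(1-\alpha)n_0^\alpha\ge\nu(2\alpha-1)$.

For large $n_0$, the criterion also holds for $\|\tilde Z_n\|^2=k\log n$ with $k>0$, and for the penalty $k\log\log n$ of Hannan and Quinn (1979) with $k>2$. All these schedules are null-consistent by the law of the iterated logarithm, so each has a prior satisfying (5).

## 4 Exact priors for one-sided tests

### 4.1 The construction

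A *Bernstein function* is a nonnegative function on $(0,\infty)$ whose derivative is completely monotone. Equivalently,

$$b(t)=a+ct+\int_0^\infty(1-e^{-tu})\,\Lambda(du), \tag{6}$$

where $a,c\ge0$ and $\Lambda$ is a positive measure with $\int\min(1,u)\Lambda(du)<\infty$. The derivative $b'(t)$ decreases to $c$.

Put $\Phi=b-a$. There is a subordinator, that is, a nondecreasing Lévy process $(X_\theta)_{\theta\ge0}$, with $Ee^{-tX_\theta}=e^{-\theta\Phi(t)}$. See Schilling, Song, and Vondraček (2012, chs. 3 and 5). Its time variable is written $\theta$ because it will serve as the parameter. Define

$$\Theta=\inf\{\theta\in(0,\theta^*):X_\theta<\psi(\theta)\},\qquad \inf\emptyset=\infty. \tag{7}$$

Let $\ell\in(0,\infty]$ be the essential supremum of $\xi_1$. It is the limit of $\psi(\theta)/\theta$ as $\theta\uparrow\theta^*$.

**Theorem 2.** *In the one-sided model, let $b_n=b(n)$, where $b$ is as in (6) and $c<\ell$. The following are equivalent.*

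*(i) The schedule is null-consistent.*

*(ii) $\Theta>0$ almost surely.*

*(iii) Some prior measure, proper or not, makes $b_n$ neutral for all sufficiently large integers $n$.*

*When they hold, the measure in (iii) is unique. It is the proper measure*

$$F(d\theta)=e^{-a\theta}\,P[\Theta\in d\theta],\qquad 0<\theta<\theta^*, \tag{8}$$

*and it satisfies $B(b(t),t)=1$ for every real $t>0$ with $b'(t)<\ell$.*

The restrictions involving $\ell$ are vacuous when the observations are unbounded above. Otherwise they hold whenever the neutral mean $b(t)/t$ lies below $\ell$, since $c\le b'(t)\le b(t)/t$.

Thus, within the Bernstein class, almost-sure consistency is the same as being exactly Bayesian. Moreover, the tail of the schedule determines the entire prior, including its behavior far from $H_0$.

For example, $b(t)=t^\gamma$, with $1/2<\gamma<1$, gives the law of the time at which $\psi$ overtakes a $\gamma$-stable subordinator. The schedule $b(t)=ct+\lambda(1-e^{-t})$, with $0<c<\ell$, gives a discrete prior on the positive roots $\vartheta_k$ of $\psi(\theta)=c\theta+k$, for $k\ge0$. Its first two masses are $e^{-\lambda\vartheta_0}$ and $\lambda\vartheta_0e^{-\lambda\vartheta_1}$.

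### 4.2 Why Bernstein functions arise

The next result shows that the class (6) is intrinsic to the problem.

**Theorem 3.** *Let $\psi(\theta)=\theta^2/2$, and let $b:(0,\infty)\to[0,\infty)$ be arbitrary. Say that $\varepsilon>0$ is* feasible *if some prior measure on $(0,\infty)$ satisfies $B(t+\varepsilon b(t),t)=1$ for all real $t>0$. If $b$ is a Bernstein function, then every $\varepsilon$ is feasible. If it is not, then no sufficiently small $\varepsilon$ is feasible.*

Feasibility means that a sample total of $b(t)$ can be neutral against the null $N(-\sigma,\sigma^2)$, where $\sigma=1/\varepsilon$. The Bernstein functions are therefore exactly the nonnegative curves that are compatible with all these nulls. In particular, $t+\varepsilon\arctan t$ is analytic, strictly concave and null-consistent, yet for small $\varepsilon$ no prior makes it neutral at all $t>0$.

## 5 Applications

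### 5.1 Model choice in high dimensions

A nonnegative function $\beta$ on $(0,\infty)$ is a *complete* Bernstein function if it extends analytically to $\mathbb C\setminus(-\infty,0]$ and maps the upper half-plane into its closure. Such functions are Bernstein functions (Schilling et al., 2012, thm. 6.2).

**Corollary 2.** *In the one-sided model with $\psi(\theta)=\theta^2/2$, let $\beta$ be a complete Bernstein function with $\liminf\beta(n)/\log\log n>2$. There is exactly one probability distribution on $(0,\infty)$ whose Bayes factor equals one at $Z_n=\sqrt{\beta(n)}$ for every $n\ge1$. It is the law of $\Theta$ for $b(t)=\sqrt{t\beta(t)}$.*

To verify this, note that the argument of $b(t)$ is the average of the arguments of $t$ and $\beta(t)$. Hence $b$ is a Bernstein function, with $a=0$. It is null-consistent by the law of the iterated logarithm, so Theorem 2 applies. The integrand of $B(b(t),t)$ is at most $e^{\beta(t)/2}$ and tends to one as $t\downarrow0$. Dominated convergence shows that (8) has mass one.

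The corollary covers $\log(1+n)$, $k\log\log(e+n)$ with $k>2$, and $1+n^\alpha$ with $0<\alpha<1$. The last is Spitzner's ultra-high-dimensional setting for scalar components.

With known unit variances and equal corrected prior odds, his procedure selects component $i$ when $Z_{n,i}^2>1+n^\alpha$. Give the components independent priors that equal $0$, $\Theta$ or $-\Theta$, each with probability $1/3$. The posterior weights of these three cases are proportional to $1$, $B(S_{n,i},n)$ and $B(-S_{n,i},n)$. It follows that the selected model, with the observed signs attached, is the posterior modal sign pattern. This holds for every $n$ and any number of components, with a component prior that depends on neither.

This prior is non-local. Taking $t^{(\alpha-1)/2}=2s$ in $B(b(t),t)=1$ gives

$$F[s/2,s]\le\exp\{-C_\alpha s^{-2\alpha/(1-\alpha)}\}$$

for some $C_\alpha>0$. The exponent matches the one Spitzner obtains by asymptotic approximation.

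### 5.2 Schedules indexed by dimension

Theorem 2 also gives exact results for spherical tests when the index is the degrees of freedom. Under a normal prior of variance $g$, the coordinates of $Z\in\mathbb R^\nu$ are independent $N(0,1+g)$. This is the one-sided model with $\xi_i=Z_i^2-1$, with $1+g=1/(1-2\theta)$, and with

$$\psi(\theta)=-\theta-\tfrac12\log(1-2\theta).$$

Here $\Theta<1/2$ almost surely, because $\psi$ diverges at $1/2$.

Let $b$ be a null-consistent Bernstein schedule with $a=0$. Then the law of $2\Theta/(1-2\Theta)$ is the unique hyperprior on $g$ whose Bayes factor equals one at $\|Z\|^2=\nu+b(\nu)$ for every $\nu$. For comparisons with the null, this extends George and Foster's calibration to nonlinear penalties.

### 5.3 Sequential monitoring

Let $\psi(\theta)=\theta^2/2$, suppose $\Theta>0$ almost surely, and let $W$ be standard Brownian motion. For $a>0$, the measure (8) makes $B(W_t,t)$ a continuous martingale. It starts at $Ee^{-a\Theta}$ and tends to zero, and it is at least one exactly when $W_t\ge a+\Phi(t)$. Optional stopping, as in Robbins and Siegmund (1970), gives

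$$P[\,W_t\ge a+\Phi(t)\text{ for some }t>0\,]=Ee^{-a\Theta}. \tag{9}$$

By Ville's inequality, the same number bounds the crossing probability for any martingale started at zero with conditionally 1-sub-Gaussian increments. The shape of a monitoring boundary can thus be chosen first, and its level computed afterward from $\Theta$.

## 6 Conclusions

Neutral data elicited at different sample sizes constrain one another. For a Gaussian point null, the constraints reduce, up to an optimal factor of two, to consistency and a nonincreasing implied effect size. For one-sided Bernstein schedules, consistency alone yields an exact and unique prior.

Three limits should be noted. Theorem 1 assumes a known variance. It does not identify which $\nu$-concave schedules are exactly neutral, and statement (iii) shows that not all are. Finally, the results concern the data at which the evidence changes direction. They do not assert that the magnitude of (1) matches a Bayes factor far from those data.

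## Appendix

Put $\mu=\nu/2$, and let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_{\mu-1}$. The following identities are standard (Olver et al., 2010, ch. 10):

$$\Omega(z)=\Gamma(\mu)(2/z)^{\mu-1}I_{\mu-1}(z)=\prod_k\Big(1+\frac{z^2}{j_k^2}\Big),\qquad \sum_k j_k^{-2}=\frac1{2\nu},$$

$$R(z):=\frac{\Omega'(z)}{\Omega(z)}=\frac{I_\mu(z)}{I_{\mu-1}(z)}=\sum_k\frac{2z}{z^2+j_k^2},$$

$$R'=1-R^2-\frac{\nu-1}{z}R,\qquad \frac1{R(z)}=\frac\nu z+\frac{I_{\mu+1}(z)}{I_\mu(z)}. \tag{10}$$

The function $R$ increases from $0$ to $1$, being the derivative of the cumulant function of $U_1$.

Define $h_n(\theta)=\log(L_{\theta,n+1}/L_{\theta,n})$. The product formula gives

$$\frac{h_n(\theta)}{\theta^2}=\int_{b_n^2}^{b_{n+1}^2}\sum_k\frac{dv}{j_k^2+\theta^2v}-\frac12. \tag{11}$$

If $b_{n+1}>b_n$, the right side decreases strictly in $\theta$, from $(b_{n+1}^2-b_n^2-\nu)/(2\nu)$ to $-1/2$. Hence, if $b_{n+1}^2-b_n^2>\nu$, there is a unique root $\theta_n$, and $h_n(\theta)$ has the sign of $\theta_n-\theta$. In all other cases $h_n<0$ on $(0,\infty)$.

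**Lemma 1.** *In the spherical model, fix $\theta>0$, and let $(r,t(r))$, $0\le r'\le r\le r''$, be an arc on which $L_\theta$ is constant. Suppose $\int e^{-t_0\eta^2/2}F(d\eta)<\infty$ for some $t_0<t(r')$. Then $B(r,t(r))$ attains its maximum at an endpoint.*

*Proof.* (Lemma 1) By scaling, take $\theta=1$. Use $t/2$ as the parameter along the arc, and denote differentiation by a dot. For $r>0$ we have $\dot r=1/R$, where $R=R(r)$.

Fix $\eta>0$, and put $x=\eta^2$, $L=L_\eta$ and $w=\eta R(\eta r)/R$. The first identity in (10) gives

$$\dot L/L=w-x,\qquad \dot w=w(1-w)-(w-x)/R^2.$$

For any $\kappa$, therefore,

$$\ddot L-(\kappa-R^{-2})\dot L=LQ,\qquad Q=(w-x)^2+w(1-w)-\kappa(w-x). \tag{12}$$

It will be shown that one choice of $\kappa$, depending only on $r$, makes $Q\ge0$ for every $\eta$.

Let $V$ take the values $r^2/(r^2+j_k^2)$, with probabilities proportional to $1/(r^2+j_k^2)$. Put $m=EV$ and $y=x-1$. The series for $R$ shows that

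$$\frac wx=E\frac1{1+yV}=1-yA,\qquad A=E\frac V{1+yV}.$$

Choose $\kappa=1/m-1$. Substitution gives

$$\frac Qx=y\Big\{A\Big(2y+\frac1m\Big)-1\Big\}=\frac{y^2}{m}\,H(y),\qquad H(y)=E\,\frac{V(2m-V)}{1+yV}.$$

If $2m\ge1$, then $H(y)\ge0$. Otherwise, note that $g(v)=(1-v)/(1+yv)$ is positive and decreasing on $(0,1)$, because $y>-1$. Thus $(2m-V)g(V)\ge(2m-V)g(2m)$, and so $H(y)\ge g(2m)H(-1)$. It remains to show $H(-1)\ge0$.

Put $\rho=E(1-V)^{-1}=r/(\nu R)$. Then

$$H(-1)=m+(2m-1)(\rho-1).$$

The series for $R$ also gives $r\,d\log\rho/dr=2m$. Consequently

$$r\frac d{dr}\log\frac{\rho(\rho-1)}{r^2}=\frac{2H(-1)}{\rho-1}.$$

By the second identity in (10), $\nu^2\rho(\rho-1)/r^2=I_{\mu-1}I_{\mu+1}/I_\mu^2$. This ratio increases in $r$. To see this, use the expansion

$$I_u(r)I_v(r)=\sum_{k\ge0}\frac{(u+v+k+1)_k\,(r/2)^{u+v+2k}}{k!\,\Gamma(u+k+1)\Gamma(v+k+1)}.$$

The coefficients of the numerator and denominator have the increasing ratio $(\mu+k)/(\mu+k+1)$. The quotient is an average of these ratios, under weights that increase with $r$ in likelihood-ratio order. Hence $H(-1)\ge0$, and $Q\ge0$.

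Now integrate (12) against $F$. Differentiation under the integral is justified by the condition on $t_0$, since $t(r)$ increases. The result is $\ddot B\ge(\kappa-R^{-2})\dot B$, with a coefficient that is continuous for $r>0$. So $\dot B$, multiplied by a positive integrating factor, is nondecreasing. Therefore $B$ cannot rise and then fall. An endpoint at $r=0$ is covered by continuity. □

**Lemma 2.** *In either model, fix a schedule, an index $n_1$ and a number $M\in(0,1]$. Suppose that for every $\delta>0$ there is a prior measure of mass $M$, carried by $0<\|\theta\|\le\delta$, with $\tilde B_n\le2$ for all $n\ge n_1$. Then the schedule is not null-consistent.*

*Proof.* (Lemma 2) Work under $P_0$, with $\delta$ small, and regard $\theta$ as a vector in the spherical model. Let $E'$ denote expectation under the posterior on $H_1$ after $n-1$ observations. Then $B_n=B_{n-1}D$, where $D=E'\exp\{\theta^T\xi_n-\psi(\theta)\}$. Moments of $D$ below are conditional on the past, so $ED=1$. Constants depend only on the model.

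Put $d=\|E'\theta\|+E'\|\theta\|^2$, so that $d\le\delta+\delta^2$. Taylor's theorem and Minkowski's inequality give $\|D-1\|_3\le C_1d$.

For a lower bound, in the spherical model,

$$E[(D-1)\xi_n]=E'\theta,\qquad E[(D-1)\|\xi_n\|^2]=E'\|\theta\|^2.$$

In the one-sided model, $E[(D-1)\xi_n]=E'\psi'(\theta)$, which is at least a constant multiple of $d$. In both cases the Cauchy–Schwarz inequality gives $\|D-1\|_2\ge C_2d$. Hence

$$E|D-1|^3\le C_3\,\delta\,E(D-1)^2.$$

Fix a bounded smooth function $f$, with bounded third derivative, such that $f(x)=x^2$ on $[0,2]$. For $0\le x\le2$ and small $\delta$,

$$Ef(xD)-f(x)\ge x^2E(D-1)^2-\tfrac16\|f'''\|_\infty x^3E|D-1|^3\ge0.$$

Let $\sigma=\inf\{n:B_n>2\}$. Then $f(B_{n\wedge\sigma})$ is a bounded submartingale. By (3),

$$M^2\le\|f\|_\infty P_0[\sigma<\infty].$$

Fix $N\ge n_1$. Since $B_n\le e^{\delta\|S_n\|}$, we have $P_0[\sigma\le N]\to0$ as $\delta\to0$. Since $B$ increases in its first argument, $B_n>2$ implies $T_n>b_n$ when $n\ge n_1$. Therefore

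$$P_0[T_n>b_n\text{ for some }n>N]\ge M^2/\|f\|_\infty.$$

This holds for every $N\ge n_1$, so null-consistency fails. □

*Proof.* (Theorem 1) For statement (i), first note that each $\theta_n$ exists. Otherwise $h_n<0$ everywhere, which would give $\tilde B_{n+1}<\tilde B_n$. In particular, $b_n$ is strictly increasing.

Suppose $\theta_{n-1}<\theta<\theta_n$. Then $L_{\theta,n-1}$ and $L_{\theta,n+1}$ both exceed $L_{\theta,n}$. The level curve of $L_\theta$ through $(b_n,n)$ therefore has $t(b_{n-1})>n-1$ and $t(b_{n+1})>n+1$. Since $B$ decreases strictly in $t$, it is below one at both ends of this arc, and it equals one at $(b_n,n)$. This contradicts Lemma 1, which applies with $t_0=n-1$ because $\Omega\ge1$.

For statement (ii), the inequalities (5) imply null-consistency by (3). Conversely, suppose the schedule is null-consistent, and define

$$K(s,n)=L_{\theta_s,n}/L_{\theta_s,s}.$$

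By $\nu$-concavity, $K(s,\cdot)$ is nondecreasing up to $n=s$, where it equals one, and nonincreasing afterward.

Fix $N>n_0$. Brouwer's theorem provides $w_{n_0},\ldots,w_N\in[0,1]$ with

$$w_n=\Big(1-\sum_{s\ne n}K(s,n)w_s\Big)_+.$$

Let $F_N$ be the sum of the point masses $w_s/L_{\theta_s,s}$ placed at the radii $\theta_s$. Its odds on the schedule are $\tilde B_n^N=\sum_sK(s,n)w_s$. These are at least one for $n\le N$, and equal one wherever $w_n>0$.

Take any $n\ge n_0$. Let $n^-$ be the last index at or before $n$ with positive weight, and let $n^+$ be the first such index at or after $n$. The shape of $K$ gives

$$\sum_{s\le n}K(s,n)w_s\le\tilde B^N_{n^-}=1,\qquad \sum_{s\ge n}K(s,n)w_s\le\tilde B^N_{n^+}=1.$$

If either index does not exist, the corresponding sum is zero. Thus $\tilde B_n^N\le2$ for all $n\ge n_0$, and $\tilde B^N_{n_0}=1$.

The measures $F_N$ are carried by $[0,\theta_{n_0}]$ and have mass at most $\exp(n_0\theta_{n_0}^2/2)$. A subsequence converges weakly to a finite measure $F$ that satisfies (5) and $\tilde B_{n_0}=1$.

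It remains to exclude an atom at zero. If $F\{0\}>0$, put $M=\min(1,F\{0\}/2)$. For each $\delta>0$, some $F_N$ gives mass at least $M$ to $(0,\delta)$. Restrict it to that interval and scale it down to mass $M$. Lemma 2 then contradicts null-consistency.

For statement (iii), fix $N$ and start at $b_0=0$. Use (4) to define the schedule with $\theta_n=2$ for $n<N$, and $\theta_n=1$ for $n\ge N$. Since $R<1$, we have $b_n\ge n/2$. Since $R(z)\to1$, it follows that for each $\theta>0$, as $n\to\infty$ and uniformly in $N$,

$$b_{n+1}-b_n-\theta_n/2\to0,\qquad h_n(\theta)-\theta(\theta_n-\theta)/2\to0. \tag{13}$$

Each such schedule is $\nu$-concave and null-consistent. Suppose that for every $N$ some prior measure has $1\le\tilde B_n\le C$ for all $n$.

For $n\ge N$, the sequence $L_{\theta,n}$ increases to infinity if $\theta<1$, is constant if $\theta=1$, and decreases to zero if $\theta>1$. The measure therefore has no mass on $(0,1)$, and its atom at $1$ contributes at least one to $\tilde B_N$.

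Now fix an integer $k\ge1$ and a number $\delta>0$, and let $N\to\infty$. Apply (13) and the monotonicity in (11) to three ranges of $\theta$.

- On $[1,3/2]$, we have $h_n\ge1/8$ for $N-k\le n<N$, once $N$ is large. This range contributes at most $Ce^{-k/8}$ to $\tilde B_{N-k}$.
- On $(2+\delta,\infty)$, we have $h_n\le h_n(2+\delta)<0$ for $n<N$. Comparison with $\tilde B_0$ shows that this range contributes $o(1)$ to $\tilde B_{N-k}$.
- The range $(3/2,2+\delta]$ must then contribute at least $1-Ce^{-k/8}-o(1)$ to $\tilde B_{N-k}$. On this range, $h_n\ge h_n(2+\delta)$ for $n<N$.

Carry the last contribution forward $k$ steps, and add the atom at $1$. In the limit,

$$C\ge1+(1-Ce^{-k/8})\,e^{-k\delta(2+\delta)/2}.$$

Letting $\delta\to0$ and then $k\to\infty$ gives $C\ge2$. □

*Proof.* (Corollary 1) Each $\theta_n$ exists because $q'>\nu$. Put $r=\sqrt{q(t)}$. By (10), the derivative of $\log L_\theta(r,t)$ along the schedule has the sign of

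$$\frac{q'(t)-\nu}{r}-\theta\,\frac{I_{\mu+1}(\theta r)}{I_\mu(\theta r)}.$$

The Bessel ratio is the function $R$ for dimension $\nu+2$, so it increases. The displayed expression is thus nonincreasing in $t$. Hence $L_{\theta,n}$ cannot fall and then rise, which excludes $\theta_{n-1}<\theta<\theta_n$. □

*Proof.* (Theorem 2) *Statement (ii) implies (8), (iii) and (i).* On $\{0<\Theta<\theta^*\}$, the definition (7) gives $X_{\Theta-}\ge\psi(\Theta)$, and right-continuity gives $X_\Theta\le\psi(\Theta)$. Since $X$ is nondecreasing, it follows that

$$X_\Theta=\psi(\Theta).$$

Fix $t>0$ with $b'(t)<\ell$. The process $\exp\{\theta\Phi(t)-tX_\theta\}$ is a mean-one martingale in $\theta$. It is the density process of a law $P^t$ under which $X$ is a subordinator with exponent $\Phi(t+\cdot)-\Phi(t)$, and so with mean $b'(t)$ per unit time.

Under $P^t$, we have $\Theta<\theta^*$ almost surely. If $\theta^*=\infty$, this is because $X_\theta/\theta\to b'(t)<\ell$. If $\theta^*<\infty$, it is because $\psi$ diverges at $\theta^*$. Optional stopping at $\Theta\wedge s$, followed by $s\uparrow\theta^*$, now gives

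$$E\big[e^{\Theta\Phi(t)-t\psi(\Theta)};\ \Theta<\theta^*\big]=P^t[\Theta<\theta^*]=1.$$

This says that $B(b(t),t)=1$ for the measure (8). Statement (iii) follows because $b'(n)\to c<\ell$, and statement (i) follows from (3).

*Statement (i) implies (ii).* If (ii) fails, then $\Theta=0$ almost surely, by Blumenthal's zero-one law. Let $\Theta_\varepsilon$ be the time (7) for the subordinator $X_\theta+\varepsilon\theta$. It is positive because $\psi'(0)=0$. It tends to zero almost surely as $\varepsilon\downarrow0$, because the inequality in (7) is strict.

Choose $n_1$ with $b'(n_1)<\ell$. For small $\varepsilon$, the first part of the proof gives a measure $F_\varepsilon$ under which $b(n)+\varepsilon n$ is neutral for all $n\ge n_1$. Its odds at $b(n)$ are at most one. Also $F_\varepsilon(0,\delta]\to1$ for each $\delta>0$. After restriction and scaling, Lemma 2 applies with $M=1/2$, and (i) fails.

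*Statement (iii) implies (ii) and uniqueness.* Let $F$ be any measure as in (iii), and put $G(d\theta)=e^{a\theta}F(d\theta)$. Then

$$\int e^{\theta\Phi(n)-n\psi(\theta)}\,G(d\theta)=1\qquad\text{for all large }n. \tag{14}$$

In particular, $G(0,s]<\infty$ for $s<\theta^*$. Since $\Phi(n)\ge cn$, Fatou's lemma shows that $G$ gives no mass to $\{\theta:\psi(\theta)<c\theta\}$. By strict convexity, $\psi'(\theta)>c$ for $G$-almost every $\theta$.

For $0<s<\theta^*$, define a finite signed measure on $[0,\infty)$ by

$$\zeta_s(dx)=P[X_s\in dx]-\int_{(0,s]}P[\psi(\theta)+X_{s-\theta}\in dx]\,G(d\theta).$$

The claim is that

$$\zeta_s\text{ vanishes on }[0,\psi(s)). \tag{15}$$

If $\psi(s)<cs$, this is immediate, since then $G(0,s]=0$ and $X_s\ge cs$.

Otherwise $\psi'(s)>c$. Choose $n_1$ so large that $\Phi'(n_1)\le\psi'(s)$ and (14) holds from $n_1$ onward. For $n\ge n_1$, equation (14) shows that the Laplace transform of $\zeta_s$ is

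$$\hat\zeta_s(n)=e^{-n\psi(s)}\int_{\theta>s}\exp\big\{(\theta-s)\Phi(n)-n[\psi(\theta)-\psi(s)]\big\}\,G(d\theta).$$

The integrand is nonincreasing in $n$, by convexity of $\psi$ and concavity of $\Phi$. Hence $|\hat\zeta_s(n)|\le Ce^{-n\psi(s)}$ for $n\ge n_1$.

For $0<y<\psi(s)$ and integers $k\ge n_1$,

$$\int\big[1-\exp\{-e^{k(y-x)}\}\big]\,\zeta_s(dx)=\sum_{j\ge1}\frac{(-1)^{j-1}}{j!}\,e^{jky}\,\hat\zeta_s(jk).$$

The right side is bounded in absolute value by $C[\exp\{e^{-k(\psi(s)-y)}\}-1]$, which tends to zero as $k\to\infty$. The left side tends to $\zeta_s[0,y)$ whenever $y$ is not an atom. This proves (15).

To identify $G$, fix $r\in(0,\theta^*)$. For $0\le\theta\le r$, $x\ge0$ and $\lambda>0$, define

$$A(\theta,x)=\int_\theta^r1\{x+X_{s-\theta}<\psi(s)\}\,ds,\qquad u(\theta,x)=Ee^{-\lambda A(\theta,x)},$$

and put $v(s,x)=u(s,x)1\{x<\psi(s)\}$. Any measurable indicator function $\chi$ satisfies

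$$1-e^{-\lambda\int_\theta^r\chi}=\lambda\int_\theta^r\chi(s)\,e^{-\lambda\int_s^r\chi}\,ds.$$

The Markov property therefore gives

$$1-u(\theta,x)=\lambda\int_\theta^rE\,v(s,x+X_{s-\theta})\,ds.$$

By (15), $\int v(s,x)\,\zeta_s(dx)=0$ for each $s$. Integrating over $s\in(0,r)$ and using Fubini's theorem yields

$$1-u(0,0)=\int_{(0,r)}\{1-u(\theta,\psi(\theta))\}\,G(d\theta).$$

Let $\lambda\to\infty$. The left side tends to $P[A(0,0)>0]$, which equals $P[\Theta<r]$ by right-continuity.

On the right, use the fact that $X_h/h\to c$ almost surely as $h\downarrow0$ (Bertoin, 1996, ch. III). For $G$-almost every $\theta<r$ we have $\psi'(\theta)>c$, and hence $A(\theta,\psi(\theta))>0$ almost surely. So the right side tends to $G(0,r)$.

Thus $P[\Theta<r]=G(0,r)$ for every $r\in(0,\theta^*)$. Letting $r\downarrow0$ gives (ii), and the same identity shows that $F$ is the measure (8). □

*Proof.* (Theorem 3) If $b$ is a Bernstein function, then so is $t+\varepsilon b(t)$. Its drift is at least one, so $\Theta\ge2$, and Theorem 2 applies.

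Conversely, suppose measures $F_\varepsilon$ exist along a sequence $\varepsilon\to0$. Put $p(\theta)=e^{\theta-\theta^2/2}$, so that

$$\int e^{\varepsilon\theta b(t)}\,p(\theta)^t\,F_\varepsilon(d\theta)=1,\qquad t>0.$$

Since $b\ge0$, we have $\int p^t\,dF_\varepsilon\le1$. Letting $t\to\infty$ shows that $F_\varepsilon$ is carried by $[2,\infty)$, where $p\le1$. Letting $t\to0$ shows that its mass is at most one.

For fixed $t$, the Gaussian decay of $p^t$ gives

$$\int p^t\,dF_\varepsilon=1-\varepsilon b(t)\int\theta p^t\,dF_\varepsilon+O(\varepsilon^2).$$

In particular $\int p\,dF_\varepsilon\to1$, which forces $F_\varepsilon$ to converge weakly to a unit mass at $2$. Consequently

$$b(t)=\lim_{\varepsilon\to0}\frac1{2\varepsilon}\Big(1-\int p^t\,dF_\varepsilon\Big).$$

Each function on the right has the form (6). A finite pointwise limit of Bernstein functions is a Bernstein function (Schilling et al., 2012, ch. 3). □

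## References

Ball, F. (1986). "A unified approach to the distribution of total size and total area under the trajectory of infectives in epidemic models." *Advances in Applied Probability*, 18: 289–310.

Baricz, Á. (2010). "Turán type inequalities for modified Bessel functions." *Bulletin of the Australian Mathematical Society*, 82: 254–264.

Bertoin, J. (1996). *Lévy Processes*. Cambridge: Cambridge University Press.

Christensen, S., Hallmann, O., and Klein, M. (2024). "On first passage time problems of Brownian motion: the inverse method of images revisited." arXiv preprint.

Daniels, H. E. (1982). "Sequential tests constructed from images." *Annals of Statistics*, 10: 394–400.

Datta, J., Polson, N. G., Sokolov, V., and Zantedeschi, D. (2026). "A new look at Bayesian testing." *arXiv:2602.11132*.

George, E. I. and Foster, D. P. (2000). "Calibration and empirical Bayes variable selection." *Biometrika*, 87: 731–747.

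Good, I. J. (1950). *Probability and the Weighing of Evidence*. London: Griffin.

Hannan, E. J. and Quinn, B. G. (1979). "The determination of the order of an autoregression." *Journal of the Royal Statistical Society - Series B*, 41: 190–195.

Howard, S. R., Ramdas, A., McAuliffe, J., and Sekhon, J. (2021). "Time-uniform, nonparametric, nonasymptotic confidence sequences." *Annals of Statistics*, 49: 1055–1080.

Johnson, V. E. and Rossell, D. (2010). "On the use of non-local prior densities in Bayesian hypothesis tests." *Journal of the Royal Statistical Society - Series B*, 72: 143–170.

Landkof, N. S. (1972). *Foundations of Modern Potential Theory*. Berlin: Springer.

Lerche, H. R. (1986). *Boundary Crossing of Brownian Motion*. Berlin: Springer.

Lo, V. S. F., Roberts, G. O., and Daniels, H. E. (2002). "Inverse method of images." *Bernoulli*, 8: 53–80.

Olver, F. W. J., Lozier, D. W., Boisvert, R. F., and Clark, C. W. (eds.) (2010). *NIST Handbook of Mathematical Functions*. Cambridge: Cambridge University Press.

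Picard, P. and Lefèvre, C. (1996). "First crossing of basic counting processes with lower non-linear boundaries: a unified approach through pseudopolynomials (I)." *Advances in Applied Probability*, 28: 853–876.

Robbins, H. and Siegmund, D. (1970). "Boundary crossing probabilities for the Wiener process and sample sums." *Annals of Mathematical Statistics*, 41: 1410–1429.

Sasai, T., Miyabe, K., and Takemura, A. (2019). "Erdős–Feller–Kolmogorov–Petrowsky law of the iterated logarithm for self-normalized martingales: a game-theoretic approach." *Annals of Probability*, 47: 1136–1161.

Schilling, R. L., Song, R., and Vondraček, Z. (2012). *Bernstein Functions: Theory and Applications*. Berlin: De Gruyter, 2nd edition.

Schwarz, G. (1978). "Estimating the dimension of a model." *Annals of Statistics*, 6: 461–464.

Spitzner, D. J. (2011). "Neutral-data comparisons for Bayesian testing." *Bayesian Analysis*, 6: 603–638.
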